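\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\SBM}{\mathcal{G}(n,p,q)}
\newcommand{\Ak}{A^{(k)}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\med}{\widehat{m}}
\newcommand{\hF}{\widehat{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OT}{O_T}

\title{Why does the resistance mean of a sample of networks\\
recover the blockmodel? A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

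\begin{document}
\maketitle

\begin{abstract}
Meyer compared two sample Fr\'echet means of a two-community stochastic blockmodel. For the
Hamming distance the mean is asymptotically the majority-rule network. For the effective
resistance distance it is asymptotically the expected adjacency matrix.

We give a short proof of the resistance theorem that uses only Hoeffding's inequality and a
geometric series. The inverse Laplacian of a sampled network is almost an affine function of
its adjacency matrix, so averaging resistances is almost the same as averaging edges. This
identifies every edge weight of the mean, with an explicit error, and no eigenvalue or
eigenvector has to be estimated on the way. We also record a proof of the Hamming theorem in
a few lines.

\medskip
\noindent Keywords: Fr\'echet mean; effective resistance; stochastic blockmodel.
\end{abstract}

\section{Introduction}

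A sample of networks on a common vertex set is often summarized by its Fr\'echet mean, the
network with the least average squared distance to the observations
\citep[e.g.,][]{lunagomez21}. What this summary retains depends on the distance.
\citet{meyer24} made the point with two theorems about the stochastic blockmodel. The Hamming
mean only records which edge probabilities exceed $1/2$. The mean for the resistance distance
of \citet{monnig18} recovers the matrix $P$ of edge probabilities.

In this paper we reprove both theorems by elementary means. The new argument concerns the
resistance distance. After rescaling, the noise $Z$ in a sampled network is not negligible
entry by entry, but its square is. Since $(I-Z)(I+Z)=I-Z^2$, inverting the Laplacian just
changes the sign of the noise. To compute the resistance mean one inverts, averages, and
inverts again, and so one ends up with the plain average of the adjacency matrices.

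\subsection{Relation to existing work}

\noindent{\bfseries The mean for the resistance distance.} The only earlier derivation that we
know is that of \citet{meyer24}. It expands the resistances in the eigenvectors of the
normalized Laplacian. It then imports four results: asymptotics for the second eigenvalue, an
entrywise estimate of the second eigenvector, a bound on the rest of the spectrum, and inverse
moments of the binomial law. We keep its first step, which says that the mean network has the
mean resistances, and we need neither the expansion nor those four results. That derivation
also leaves a step open. It finds the resistances to within $o(1/n)$ and then inverts their
limiting formula, whose community term has order $n^{-2}$. Our proof controls the error through
the inversion.

\medskip
\noindent{\bfseries Inverses and means of Laplacians.} The resistance mean is the harmonic
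mean of the Laplacians. \citet{haasler24} consider this mean, and use the same class of
weighted networks and the same kind of rank-one shift as we do. \citet{mercado18,mercado19}
study matrix power means of normalized Laplacians of blockmodels. The closest precedent for our
lemma~\ref{affine} is due to \citet{ottolini23}, who use random walks to show how the
resistance between two vertices of an Erd\H{o}s--R\'enyi network depends on their adjacency.
Bounding the entrywise error of an explicit approximate inverse is a familiar device
\citep[e.g.,][]{simons98}.

\medskip
\noindent{\bfseries The mean for the Hamming distance.} The population mean, the identity
(\ref{biasvariance}) below, and the consistency of the sample mean are in \citet{meyer22}.
\citet{barile26} find the population mean by changing one edge at a time. Our treatment of this
distance only shortens known arguments.

\subsection{Content of the paper: our main contributions}

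\noindent{\bfseries The Hamming distance.} Theorem~\ref{thm1} is Theorem~1 of \citet{meyer24}.
Its hypothesis $p,q\neq1/2$ is imposed there in the course of the proof. We show that it cannot
be removed.

\medskip
\noindent{\bfseries The resistance distance.} Theorem~2 of \citet{meyer24} asserts that the
mean equals $P$ in the limit of large networks, without naming a norm. The introduction of that
paper also asserts convergence to the sample mean adjacency matrix. Theorem~\ref{thm2} proves
both assertions, with rates. Convergence to the sample mean is entrywise. Convergence to $P$
holds in relative spectral norm and for all resistances, even when the sample size is fixed. It
is entrywise exactly when the sample size grows faster than $\log n$.

\subsection{Outline of the paper}

Section~\ref{model} sets the notation. Section~\ref{results} states the two theorems and
proves them in full, and section~\ref{discussion} comments on them. Section~\ref{additional}
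holds three complements, none of which is needed for the theorems.

\section{Network ensemble and distances\label{model}}

\subsection{The network ensemble}

Let $n$ be even. We identify a weighted network on $\{1,\dots,n\}$ with a real symmetric matrix
$B=(b_{ij})$ with zero diagonal, and write $\cS$ for the set of those with entries in
$\{0,1\}$. The two communities are encoded by the vector $\sigma$, with $\sigma_i=1$ for
$i\le n/2$ and $\sigma_i=-1$ otherwise. In a network $A$ drawn from the blockmodel $\SBM$, the
entries $a_{ij}$, $i<j$, are independent Bernoulli variables. Their mean $p_{ij}$ is $p$ if
$\sigma_i=\sigma_j$ and $q$ otherwise. We put $P=\E[A]$. (In \citet{meyer24} the diagonal of
$P$ is filled with $p$; loops change no resistance.)

Let $\one$ be the vector of ones and $J=\one\one^\top$. The spectral and Frobenius norms are
$\|\cdot\|_2$ and $\|\cdot\|_F$.

\subsection{The Hamming distance between networks}

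\begin{definition}
For $A,B\in\cS$, let $d_H(A,B)=\sum_{i<j}|a_{ij}-b_{ij}|$.
\end{definition}

\subsection{The resistance distance between networks}

Whenever resistances are involved we assume $q>0$, and we set
\[
s=\frac{p+q}{2},\qquad \theta=\frac{p-q}{p+q},\qquad
\kappa=\frac{\theta}{1-\theta}=\frac{p-q}{2q},\qquad Q=\frac{\sigma\sigma^\top}{n}.
\]
The Laplacian $L(B)=\diag(B\one)-B$ is singular, so we shift and rescale it:
\begin{equation}
M(B)=\frac{L(B)+sJ}{ns}.\qquad\text{Then } M(B)\one=\one,\text{ and }
b_{ij}=s-ns\,M(B)_{ij}\text{ for } i\ne j.
\label{defM}
\end{equation}
Every symmetric matrix that fixes $\one$ equals $M(B)$ for exactly one $B$. Let $\cW$ be the set
of weighted networks for which $M(B)$ is positive definite, that is, $L(B)$ is positive
definite on $\one^\perp$. A network with nonnegative weights lies in $\cW$ if and only if it is
connected.

For $B\in\cW$ we have $M(B)^{-1}=ns\,L(B)^\dagger+J/n$. With $e_1,\dots,e_n$ the standard
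basis, the effective resistances \citep{klein93} are therefore
\begin{equation}
R_{ij}(B)=(e_i-e_j)^\top L(B)^\dagger(e_i-e_j)=\frac1{ns}\,(e_i-e_j)^\top M(B)^{-1}(e_i-e_j).
\label{defR}
\end{equation}
They determine $B$, because centering the rows and columns of $R(B)$ gives
\begin{equation}
L(B)^\dagger=-\tfrac12\,(I-J/n)\,R(B)\,(I-J/n).
\label{centering}
\end{equation}

\begin{definition}
For $A,B\in\cW$, let $d_R(A,B)^2=\sum_{i<j}\big(R_{ij}(A)-R_{ij}(B)\big)^2$.
\end{definition}

Since $p_{ij}=s(1+\theta\sigma_i\sigma_j)$ for $i\neq j$, and $Q^2=Q$, we have
\begin{equation}
M(P)=I-\theta Q,\qquad M(P)^{-1}=I+\kappa Q.
\label{MP}
\end{equation}
Inserting this in (\ref{defR}) gives the limiting resistances found by \citet{meyer24}:
\[
R_{ij}(P)=\frac{4}{n(p+q)}+\frac{p-q}{p+q}\cdot\frac{4}{n^2q}\cdot
\frac{1-\sigma_i\sigma_j}{2}\qquad(i\neq j).
\]

\section{Main Results\label{results}}

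Let $A^{(1)},\dots,A^{(N)}$ be independent draws from $\SBM$, and let
$\hP=\frac1N\sum_k\Ak$.

\subsection{The sample Fr\'echet mean}

\begin{definition}
A sample Fr\'echet mean $\hmu$ is a minimizer of
\[
\hF(B)=\frac1N\sum_{k=1}^N d(B,\Ak)^2,
\]
over $B\in\cS$ when $d=d_H$, and over $B\in\cW$ when $d=d_R$.
\end{definition}

\citet{meyer24} writes the minimum over $\cS$ for both distances. For $d_R$ this cannot be
meant literally, since $P\notin\cS$ in general. The proof given there minimizes the sum of
squared resistance differences with the resistances as free variables. By lemma~\ref{harmonic}
this yields exactly our $\hmu$. The set $\cW$ permits negative weights;
section~\ref{nonnegative} shows that the mean still converges if they are forbidden.

\subsection{The sample Fr\'echet mean for the Hamming distance}

The majority-rule network $\med\in\cS$ has $\med_{ij}=1$ if and only if $\hP_{ij}\ge1/2$.

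\begin{theorem}\label{thm1}
Fix $n$ and $p,q\neq1/2$. Almost surely, for all large $N$, the network $\med$ is the unique
sample Fr\'echet mean for $d_H$. In particular $\mathbb{P}\big(d_H(\hmu,\med)=0\big)\to1$ as
$N\to\infty$.
\end{theorem}

\begin{proof}
For $B\in\cS$, the distance $d_H(B,A)$ is a sum of independent Bernoulli variables with means
$|b_{ij}-p_{ij}|$ and variances $p_{ij}(1-p_{ij})$. Hence
\begin{equation}
\E\,d_H(B,A)^2=\Big(\sum_{i<j}|b_{ij}-p_{ij}|\Big)^2+\sum_{i<j}p_{ij}(1-p_{ij}).
\label{biasvariance}
\end{equation}
The only minimizer is the network $B^*$ obtained by rounding each $p_{ij}$ to $0$ or $1$. By
the law of large numbers, almost surely $\hP\to P$ and $\hF$ converges to (\ref{biasvariance})
on the finite set $\cS$. So for large $N$ we have $\med=B^*$, and $B^*$ is the only minimizer
of $\hF$.
\end{proof}

\subsection{The sample Fr\'echet mean for the resistance distance}

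From now on $C$ is a constant that depends only on $p$ and $q$, and may change from line to
line.

\begin{theorem}\label{thm2}
Fix $p\in[0,1]$ and $q\in(0,1]$. Let $N\geq1$ be fixed, or more generally let $\log N=o(n)$,
and put $\eps=\sqrt{6\log(nN)/n}$. For large $n$, with probability at least $1-5/n$, the
sampled networks are connected, the sample Fr\'echet mean $\hmu$ for $d_R$ is unique, and
\begin{equation}
\max_{i<j}|\hmu_{ij}-\hP_{ij}|\le C\eps.
\label{main}
\end{equation}
On the same event, $\hmu$ is close to $P=\E[A]$ in the following three senses:
\begin{align}
\|\hmu-P\|_2&\le C\sqrt{\eps}\,\|P\|_2,\label{spectral}\\
\max_{i<j}|R_{ij}(\hmu)-R_{ij}(P)|&\le C\eps/n,\label{resistances}\\
\max_{i<j}|\hmu_{ij}-p_{ij}|&\le C\eps+\sqrt{2\log(n)/N}.\label{entrywise}
\end{align}
\end{theorem}

The proof has two steps. We first write $\hmu$ as a harmonic mean, and then show that inversion
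is almost affine on the sample.

\begin{lemma}\label{harmonic}
If all the $\Ak$ are connected, then $\hmu$ is unique and
$M(\hmu)^{-1}=\frac1N\sum_kM(\Ak)^{-1}$.
\end{lemma}

\begin{proof}
The right-hand side is positive definite and fixes $\one$, so the formula defines a network
$\hmu\in\cW$. By (\ref{defR}), $R(\hmu)$ is the average of the $R(\Ak)$. Expanding the squares,
\begin{equation}
\hF(B)=\hF(\hmu)+d_R(B,\hmu)^2\qquad(B\in\cW).
\label{pythagoras}
\end{equation}
By (\ref{centering}), the last term vanishes only for $B=\hmu$.
\end{proof}

By (\ref{defM}), edge weights appear in $M$ at scale $1/n$, and we measure errors accordingly.
Let $T=I+J/n$, and write $X=\OT(t)$ if $|X_{ij}|\le Ct\,T_{ij}$ for all $i,j$. Since
$T^2=I+3J/n\le3T$ entrywise, we have $\OT(t)\,\OT(t')=\OT(tt')$. For small $\eps$, the
geometric series $X^{-1}=Y\sum_{m\ge0}(I-XY)^m$ then gives the rule
\begin{equation}
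XY=I+\OT(\eps)\ \text{ and }\ Y=\OT(1)\quad\Longrightarrow\quad
X\text{ is invertible and }X^{-1}=Y+\OT(\eps).
\label{rule}
\end{equation}
Our approximate inverse of $M(B)$ is the affine function of $B$ given by
\[
V(B)=I+\kappa Q+Z,\qquad\text{where } Z=Z(B)=\frac{B-P}{ns}.
\]
Both $M(B)$ and $V(B)$ are $\OT(1)$ when the weights of $B$ lie in $[0,1]$.

\begin{lemma}\label{affine}
With probability at least $1-4/n$, every $B\in\{A^{(1)},\dots,A^{(N)},\hP\}$ satisfies
$Z^2=\OT(\eps)$ and $M(B)V(B)=I+\OT(\eps)$.
\end{lemma}

\begin{proof}
For each such $B$, the variables $w_{ij}=b_{ij}-p_{ij}$, $i<j$, are independent and centered,
and lie in $[-1,1]$. The same is true of the terms within each of the sums
\begin{equation}
\sum_{l\ne i}w_{il},\qquad\sum_{l\ne i}w_{il}\sigma_l,\qquad
\sum_{l\ne i,j}w_{il}w_{lj}\quad(i<j).
\label{sums}
\end{equation}
By the inequality of \citet{hoeffding63}, a sum of at most $n$ such terms exceeds $n\eps$ in
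absolute value with probability at most $2e^{-n\eps^2/2}=2(nN)^{-3}$. There are at most
$(N+1)n^2$ sums in all, so with probability at least $1-4/n$ none of them does.

On this event, the three kinds of sums show in turn that $\diag(Z\one)$, $ZQ=(QZ)^\top$ and
$Z^2$ are $\OT(\eps)$. (The diagonal entries of $Z^2$ are always at most
$1/(ns^2)\le C\eps$.) Now $M(B)=I-\theta Q-Z+\diag(Z\one)$ by (\ref{MP}). When we multiply by
$V(B)$, the terms $Z$ and $-Z$ cancel:
\[
M(B)V(B)=I-\theta QZ-\kappa ZQ-Z^2+\diag(Z\one)V(B)=I+\OT(\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm2}]
We work on the event of lemma~\ref{affine}. By (\ref{rule}), each $M(\Ak)$ is invertible, so
$\Ak$ is connected, and $M(\Ak)^{-1}=V(\Ak)+\OT(\eps)$. We average over $k$. Since $V$ is
affine, lemma~\ref{harmonic} gives
\begin{equation}
M(\hmu)^{-1}=V(\hP)+\OT(\eps).
\label{averaged}
\end{equation}
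The transpose of the estimate in lemma~\ref{affine} now gives
$M(\hmu)^{-1}M(\hP)=I+\OT(\eps)$. Applying (\ref{rule}) once more,
\begin{equation}
M(\hmu)=M(\hP)+\OT(\eps).
\label{final}
\end{equation}
By (\ref{defM}), the off-diagonal entries of (\ref{final}) are the bound (\ref{main}).

The other bounds follow at once. Let $Z=Z(\hP)$. The spectral norm of a symmetric matrix is at
most its largest absolute row sum, so $\|\hmu-\hP\|_2\le Cn\eps$ and
$\|Z\|_2^2=\|Z^2\|_2\le C\eps$. As $\|P\|_2=ns-p$, this gives (\ref{spectral}). By
(\ref{averaged}), all entries of $M(\hmu)^{-1}-M(P)^{-1}=Z+\OT(\eps)$ are at most $C\eps$ in
absolute value, and (\ref{defR}) gives (\ref{resistances}). Finally, by Hoeffding's inequality,
$|\hP_{ij}-p_{ij}|>\sqrt{2\log(n)/N}$ has probability at most $2n^{-4}$ for each pair. Outside
a further event of probability at most $1/n$ we therefore have (\ref{entrywise}).
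\end{proof}

\begin{remark}
Let $0<p,q<1$. If $N/\log n\to\infty$, then by (\ref{entrywise}) the weights of $\hmu$ converge
uniformly to those of $P$. They lie in $(0,1)$ with high probability, so $\hmu$ is then also the
unique mean among connected networks with weights in $[0,1]$.

This growth condition is necessary for uniform convergence. Suppose that $N\le K\log n$ along a
subsequence. By Cram\'er's theorem, there are $\delta,c>0$ such that a pair across the
communities has $\mathbb{P}(\hP_{ij}\ge q+\delta)\ge ce^{-N/K}\ge c/n$. With high probability
one of these $n^2/4$ independent events occurs, and then $\hmu_{ij}\ge q+\delta/2$ by
(\ref{main}). For fixed $N$, the statement ``$\hmu=P$ in the limit'' must therefore be read in a
sense such as (\ref{spectral}) or (\ref{resistances}).
\end{remark}

\section{Discussion of our results\label{discussion}}

The two means are both simple functions of $\hP$: asymptotically, the Hamming mean rounds it
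and the resistance mean reproduces it. The only property of the sample behind (\ref{main}) is
that the sums (\ref{sums}) are small. This amounts to the concentration of the degrees into
each community and of the numbers of common neighbors.

The same sums give the partition and the edge densities, even for fixed $N$. By (\ref{main})
and (\ref{sums}), the average weight in $\hmu$ from any vertex to its own community is within
$C\eps$ of $p$, and to the other community within $C\eps$ of $q$. Likewise, for $i\ne j$, the
number $(\hmu^2)_{ij}/n$ is within $C\eps$ of $s^2(1+\theta^2\sigma_i\sigma_j)$. When $p\ne q$
and $n$ is large, comparing it with $s^2$ tells whether $i$ and $j$ share a community.

\section{Additional proofs\label{additional}}

\subsection{The mean among networks with nonnegative weights\label{nonnegative}}

\begin{proposition}
On the event of theorem~\ref{thm2}, for large $n$, the function $\hF$ for $d_R$ attains its
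minimum over connected networks with nonnegative weights. Every minimizer $\hmu^+$ satisfies
$d_R(\hmu^+,\hmu)\le C\eps/n$ and $\|\hmu^+-\hmu\|_F\le Cn\eps$. Hence $\hmu^+$ satisfies
(\ref{spectral}) and (\ref{resistances}), and it satisfies (\ref{main}) and (\ref{entrywise})
with the root mean square in place of the maximum.
\end{proposition}

\begin{proof}
We first build a competitor with positive weights. By (\ref{final}), the degrees
$d_i=(\hmu\one)_i$ satisfy $|d_i-ns|\le Cn\eps$. The network $H$ with weights
\[
h_{ij}=\frac{d_i+d_j}{n-2}-\frac{\sum_l d_l}{(n-1)(n-2)}\qquad(i\ne j)
\]
has these same degrees, and $s/2\le h_{ij}\le2s$ for large $n$. Since $\hmu_{ij}\ge-C\eps$, we
can choose $0<t\le C\eps$ so that $B=(1-t)\hmu+tH$ has positive weights. The matrix
$M(\hmu)-M(B)$ has zero diagonal, and entries at most $C\eps/n$ in absolute value. By
(\ref{averaged}) and (\ref{rule}), $M(\hmu)^{-1}$ and $M(B)^{-1}$ are $\OT(1)$. Since $TJT=4J$,
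the identity
\begin{equation}
X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}
\label{resolvent}
\end{equation}
bounds all entries of $M(B)^{-1}-M(\hmu)^{-1}$ by $C\eps/n$. Thus $d_R(B,\hmu)\le C\eps/n$.

Now let $B'\in\cW$ have $\hF(B')\le\hF(B)$. By (\ref{pythagoras}), $d_R(B',\hmu)\le C\eps/n$,
and (\ref{centering}) gives $\|M(B')^{-1}-M(\hmu)^{-1}\|_F\le C\eps$. The eigenvalues of
$M(\hmu)$ lie in $[1/C,C]$, because it and its inverse are $\OT(1)$. The same is then true of
$M(B')$, so these $B'$ form a compact set and the constrained minimum is attained. Applying
(\ref{resolvent}) to the two inverses gives $\|M(B')-M(\hmu)\|_F\le C\eps$, whence
$\|B'-\hmu\|_F\le Cn\eps$.
\end{proof}

\subsection{Sparse blockmodels}

When $p$ and $q$ tend to zero, convergence to $P$ follows from lemma~\ref{harmonic} and the
sparsification argument of \citet{spielman11}. We use the matrix Chernoff inequality
\citep[Theorem~1.1]{tropp12} in the following form. If $X_l$ are independent positive
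semidefinite $m\times m$ matrices with $\|X_l\|_2\le\rho$ and $\sum_l\E X_l=I$, then
$\mathbb{P}(\|\sum_lX_l-I\|_2>\delta)\le2me^{-\delta^2/(3\rho)}$ for $0<\delta<1$.

\begin{proposition}
Let $p,q,N$ depend on $n$, with $n(p+q)/\log(nN)\to\infty$ and $n^2q/\log(nN)\to\infty$. There
is a sequence $\delta\to0$ such that, for large $n$, with probability at least $1-2/n$,
\[
(1-\delta)L(P)\preceq L(\hmu)\preceq(1+\delta)L(P).
\]
In that case $\|\hmu-P\|_2\le4\delta\|P\|_2$, and $|R_{ij}(P)/R_{ij}(\hmu)-1|\le\delta$ for all
$i\ne j$.
\end{proposition}

\begin{proof}
We regard Laplacians as operators on $\one^\perp$, and write $L=L(P)$. The vectors
$v_{ij}=L^{-1/2}(e_i-e_j)$ have squared length
$R_{ij}(P)\le\rho:=4/(n(p+q))+4/(n^2q)$, and
\[
L^{-1/2}L(\Ak)L^{-1/2}=\sum_{i<j}a^{(k)}_{ij}\,v_{ij}v_{ij}^\top
\]
has mean $I$. Take $\delta=\sqrt{6\rho\log(nN)}$. With probability at least $1-2/n$, all $N$ of
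these matrices have their spectrum in $[1-\delta,1+\delta]$. So does their harmonic mean, which
is $L^{-1/2}L(\hmu)L^{-1/2}$ by lemma~\ref{harmonic}. Inverting gives the bound on resistances.
Finally, $\|L\|_2\le2\|P\|_2$, and $P-\hmu$ is the off-diagonal part of $L(\hmu)-L$, so its
norm is at most $2\delta\|L\|_2$.
\end{proof}

\subsection{The hypothesis of theorem~\ref{thm1} is necessary}

\begin{proposition}
If $n\ge4$ and $p$ or $q$ equals $1/2$, then the probability that $\med$ is not a sample
Fr\'echet mean for $d_H$ stays bounded away from $0$ as $N\to\infty$.
\end{proposition}

\begin{proof}
Let $\mathcal{H}$ be the set of pairs $g$ with $p_g=1/2$. Put $U_g=2a_g-1$ for
$g\in\mathcal{H}$, and fix distinct $e,f\in\mathcal{H}$. Let $B^*$ have as edges the pairs with
$p_g\ge1/2$, and let $B'$ be $B^*$ without $e$. If $r$ counts the pairs other than $e$ on which
$A$ and $B^*$ differ, then
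\[
Y:=d_H(B^*,A)^2-d_H(B',A)^2=-(2r+1)U_e .
\]
Thus $\E Y=0$ and $\E[YU_eU_f]=1$, whereas $\E[U_gU_eU_f]=0$ for all $g\in\mathcal{H}$. So $Y$
is not a linear combination of the independent variables $U_g$, and the centered vector
$(Y,(U_g)_{g\in\mathcal{H}})$ has a nonsingular covariance. By the central limit theorem, the
probability that all coordinates of its sample mean are positive has a positive limit. On that
event $\hF(B')<\hF(B^*)$, and $\med$ agrees with $B^*$ on $\mathcal{H}$. On the other pairs
$\med$ agrees with $B^*$ with probability tending to one.
\end{proof}

\end{document}
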